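# Circuits and the Exact Linear Discrepancy of Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the linear discrepancy of every non-zero totally unimodular matrix $A$. Let $c(A)$ be the largest size of a minimal linearly dependent set of rows in a submatrix of $A$. Then

$$\operatorname{lindisc}(A)=\max\Big\{\frac12,\ 1-\frac1{c(A)}\Big\}.$$

More generally, we describe all row-wise error bounds that can be guaranteed when rounding against such a matrix. They form a convex polyhedron. For rounding to $\mathbb Z^n$ and integer matrices of full column rank with primitive rows, convexity of the set of symmetric error bounds turns out to be equivalent to unimodularity.

As a consequence, the $\ell_\infty$ covering radius of a non-zero lattice in $\mathbb Z^m$ is either at least $1$ or of the form $1-\frac1k$ with an integer $k\ge2$. Deciding $\operatorname{lindisc}(A)\le t$ for totally unimodular $A$ is coNP-complete, but polynomial for each fixed $t$.

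## 1 Introduction and Results

**1.1 Rounding, Linear Discrepancy and Covering Radius.** Let $A\in\mathbb R^{m\times n}$. The lattice approximation problem asks to round a given $p\in[0,1]^n$ to a $0,1$ vector while changing $Ap$ as little as possible. The optimal error and its worst case are

$$\operatorname{lindisc}(A,p):=\min_{z\in\{0,1\}^n}\|A(z-p)\|_\infty,\qquad \operatorname{lindisc}(A):=\max_{p\in[0,1]^n}\operatorname{lindisc}(A,p).$$

The second quantity is the *linear discrepancy* of $A$. Dropping the restriction to the unit cube leads to the *covering radius* of a lattice $L\subseteq\mathbb R^m$,

$$\mu(L):=\max_{b\in\operatorname{span}L}\ \min_{v\in L}\|v-b\|_\infty .$$

A matrix is *totally unimodular* if all its minors lie in $\{-1,0,1\}$. For these matrices rounding with an error below one is always possible. We ask how far below one the error can be kept for a given matrix, and how this gain can be distributed among the rows.

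**1.2 Previous Results.** The *hereditary discrepancy* $\operatorname{herdisc}(A)$ is the maximum of $\min_\chi\|B\chi\|_\infty$ over all submatrices $B$ of $A$, where $\chi$ ranges over the $\pm1$ vectors. It is at most one for totally unimodular matrices [GH62]. Lovász, Spencer and Vesztergombi [LSV86] proved $\operatorname{lindisc}(A)\le\operatorname{herdisc}(A)$ for all real matrices. It was conjectured that a factor $1-\frac1{n+1}$ can be gained (cf. [Spe87]), and Doerr [Doe00] gained a factor $1-\frac1{2m}$.

For totally unimodular matrices, after special cases in [Knu95] and [PY00], Doerr [Doe01, Doe04] showed

$$\operatorname{lindisc}(A)\le\min\Big\{1-\frac1{n+1},\ 1-\frac1m\Big\}\qquad(m\ge2).$$

He also characterized the matrices attaining $1-\frac1{n+1}$ and computed $\operatorname{lindisc}(A,p)$ by linear programming. Bohman and Holzman [BH05] obtained the bound $1-\frac1{n+1}$ independently. To our knowledge, no formula was known for the matrices that do not attain these bounds.

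For general matrices, computing the linear discrepancy is NP-hard [LN20] and even $\Pi_2$-hard [Man21]. The covering radius is $\Pi_2$-hard as well [HR12]; see [BL26] for recent work.

**1.3 Our Contribution.** For $S\subseteq[n]$ let $A^S$ consist of the columns of $A$ indexed by $S$. We call $C\subseteq[m]$ a *circuit* of $A$ if, for some $S$, the rows of $A^S$ indexed by $C$ form a minimal linearly dependent set. We allow $S=\emptyset$, so every single row is a circuit. Let $c(A)$ be the largest size of a circuit.

**THEOREM 1.1.** *Every non-zero totally unimodular matrix $A$ satisfies*

$$\operatorname{lindisc}(A)=\max\Big\{\frac12,\ 1-\frac1{c(A)}\Big\}.$$

Since $c(A)\le\min\{m,n+1\}$, this contains both bounds of [Doe01]. It also contains the characterization given there, because $c(A)=n+1$ means that $A$ has $n+1$ rows any $n$ of which are independent.

The true value can be much smaller than these bounds. Let the rows of $A$ be the vectors $e_u-e_v$ for the edges $uv$ of a graph. Deleting columns amounts to identifying the corresponding vertices, so the circuits are the edge sets of the paths and cycles. For $K_{k,N}$ we get $\operatorname{lindisc}(A)=1-\frac1{2k}$ for all $N>k$.

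Theorem 1.1 is a special case of our main result, in which each row has its own upper and lower tolerance. If $A$ is totally unimodular, the linear dependence belonging to a circuit $C$ can be scaled to a vector $\lambda\in\{-1,0,1\}^m$ with support $C$ (Lemma 2.1). We call both $\lambda$ and $-\lambda$ *signed circuits*.

**THEOREM 1.2.** *Let $A\in\mathbb R^{m\times n}$ be totally unimodular and $\alpha,\beta\in\mathbb R^m$. The following are equivalent.*

*(i) For every $p\in[0,1]^n$ there is a $z\in\{0,1\}^n$ with $-\alpha\le A(z-p)\le\beta$.*

*(ii) Every non-zero row $i$ satisfies $\alpha_i+\beta_i\ge1$, and every signed circuit $\lambda$ satisfies*

$$\sum_{i:\,\lambda_i=1}(1-\beta_i)+\sum_{i:\,\lambda_i=-1}(1-\alpha_i)\le1 .\tag{1.1}$$

Thus on each circuit the gains over the error one may add up to at most one. In particular, the achievable tolerances form a convex polyhedron. We single out two applications.

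**COROLLARY 1.3.** *Let $A$ be non-zero and totally unimodular.*

*(i) Let $c_i$ be the largest size of a circuit containing $i$. Every $p\in[0,1]^n$ has a rounding $z\in\{0,1\}^n$ with $|(A(z-p))_i|\le\max\{\frac12,1-\frac1{c_i}\}$ for all $i$ simultaneously.*

*(ii) Let $W=\operatorname{diag}(w_1,\dots,w_m)$ with all $w_i>0$. Then*

$$\operatorname{lindisc}(WA)=\max\Big\{\max_i\frac{w_i}2,\ \max_C\frac{|C|-1}{\sum_{i\in C}1/w_i}\Big\},$$

*where $i$ ranges over the non-zero rows and $C$ over the circuits of $A$.*

Next we turn to rounding to $\mathbb Z^n$. A *positive circuit* of a matrix $M$ is a minimal linearly dependent set of rows of $M$ itself whose sum is zero. We write $\beta(C):=\sum_{i\in C}\beta_i$.

**THEOREM 1.4.** *Let $M\in\mathbb R^{k\times n}$ be totally unimodular and $\beta\in\mathbb R^k$. Every translate of the polyhedron $\{x\mid Mx\le\beta\}$ contains an integer point if and only if $\beta(C)\ge|C|-1$ for every positive circuit $C$ of $M$.*

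For an arbitrary matrix $A$ set

$$T(A):=\{t\in\mathbb R^m\mid \forall p\in\mathbb R^n\ \exists z\in\mathbb Z^n:\ -t\le A(z-p)\le t\}.$$

This set need not be convex. For the rows $(1,1)$ and $(1,-1)$ it contains $(\frac12,1)$ and $(1,\frac12)$, but not $(\frac34,\frac34)$. In fact convexity characterizes unimodularity. We call an integer row *primitive* if its entries have greatest common divisor one.

**THEOREM 1.5.** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$ and primitive rows. Then $T(A)$ is convex if and only if all $n\times n$ minors of $A$ lie in $\{-1,0,1\}$.*

We also obtain a statement about arbitrary integer lattices.

**THEOREM 1.6.** *If $L\subseteq\mathbb Z^m$ is a non-zero lattice with $\mu(L)<1$, then $\mu(L)=1-\frac1k$ for an integer $k\ge2$. Each of these values occurs.*

Finally, although $\operatorname{lindisc}(A,p)$ is easy to compute for totally unimodular $A$, its worst case is not.

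**THEOREM 1.7.** *(i) Given a totally unimodular $A$ and a rational $t$, deciding $\operatorname{lindisc}(A)\le t$ is coNP-complete, even if $A$ has at most two non-zero entries per row.*

*(ii) Fix $t<1$. Then $\operatorname{lindisc}(A)\le t$ can be decided in polynomial time for totally unimodular $A$. The same holds for deciding $\mu(L)\le t$, where $L\subseteq\mathbb Z^m$ is any lattice given by a basis.*

The condition $t<1$ matters for lattices. The instances of Haviv and Regev [HR12] are integer lattices for which deciding $\mu(L)\le1$ is $\Pi_2$-hard.

Our tools are classical. As in [Doe01], we apply the theorem of Hoffman and Kruskal to a system with rounded right-hand sides. We then pass to the dual, where infeasibility is certified by a single circuit, as in Hoffman's circulation theorem [Hof60]. The lower bounds carry Spencer's extremal example [Spe87] over to an arbitrary circuit.

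The method depends on total unimodularity. We prove nothing about the conjectured factor $1-\frac1{n+1}$ for arbitrary real matrices or set systems.

## 2 Definitions and Notation

We write $[n]:=\{1,\dots,n\}$ and denote the rows of $A$ by $a_1,\dots,a_m$. Floors and inequalities of vectors are taken componentwise. For reals $r,s$ the notation $r\equiv s$ means $r-s\in\mathbb Z$.

For a signed circuit $\lambda$ we set

$$C(\lambda):=\{i\mid\lambda_i\ne0\},\qquad S(\lambda):=\{j\mid(\lambda^TA)_j=0\},\qquad h(\lambda):=\min_{x\in[0,1]^n}\lambda^TAx .$$

The number $h(\lambda)$ is the sum of the negative entries of $\lambda^TA$, hence an integer.

If $\lambda$ arises from the column set $S$, then $S\subseteq S(\lambda)$. Every dependence among rows of $A^{S(\lambda)}$ is then also one among rows of $A^S$. Hence the rows indexed by $C(\lambda)$ are minimal dependent in $A^{S(\lambda)}$ as well.

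Given tolerances $\alpha,\beta$, we put $t^\lambda_i:=\beta_i$ if $\lambda_i=1$, and $t^\lambda_i:=\alpha_i$ if $\lambda_i=-1$. Then $-\alpha\le A(z-p)\le\beta$ implies $\lambda_ia_i(z-p)\le t_i^\lambda$ for all $i\in C(\lambda)$.

The following two lemmas are standard (cf. [Sch86]). We include the short proofs.

**LEMMA 2.1.** *The linear dependence of a minimal dependent set $C$ of rows of a totally unimodular matrix is unique up to scaling, and it can be scaled to have coefficients $\pm1$.*

*Proof.* This is trivial for $|C|=1$. Otherwise the rows have rank $|C|-1$, which gives uniqueness. Choose $|C|-1$ columns on which they have the same rank. By Cramer's rule the maximal minors of this submatrix, suitably signed, are the coefficients of the dependence. They lie in $\{-1,0,1\}$, and none is zero because $C$ is minimal. ∎

**LEMMA 2.2.** *Let $M\in\mathbb R^{k\times n}$ be totally unimodular and $u\in\mathbb Z^k$. The system $Mx\le u$ has an integer solution if and only if $u(C)\ge0$ for every positive circuit $C$ of $M$.*

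*Proof.* Necessity follows by adding the inequalities in $C$.

Suppose there is no integer solution. The theorem of Hoffman and Kruskal [HK56] implies that a solvable system with totally unimodular matrix and integral right-hand side has an integer solution. So there is no real solution either. By Farkas' lemma there is a $y\ge0$ with $y^TM=0$ and $y^Tu<0$. Choose one with inclusion-minimal support $C$.

Assume that $y'$ is supported in $C$, satisfies $y'^TM=0$ and is not a multiple of $y$. Adding a multiple of $y$ and changing the sign if necessary, we may assume that $y'^Tu=0$ and that $y'$ has a positive entry. Take the largest $\varepsilon$ with $y-\varepsilon y'\ge0$. This vector has the same properties as $y$ but smaller support, a contradiction.

Hence $C$ is minimal dependent. By Lemma 2.1, $y$ is a positive multiple of the indicator vector of $C$. So $C$ is a positive circuit with $u(C)<0$. ∎

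## 3 Rounding with Prescribed Tolerances

Throughout this section $A$ is totally unimodular.

**3.1 A Single Target.** We first decide when a fixed $p$ can be rounded.

**LEMMA 3.1.** *Let $p\in[0,1]^n$, $b:=Ap$ and $\alpha,\beta\in\mathbb R^m$. There is a $z\in\{0,1\}^n$ with $-\alpha\le A(z-p)\le\beta$ if and only if*

$$\lfloor b_i+\beta_i\rfloor+\lfloor\alpha_i-b_i\rfloor\ge0\quad\text{for all non-zero rows }i,\tag{3.2}$$

$$\sum_{i\in C(\lambda)}\lfloor\lambda_ib_i+t_i^\lambda\rfloor\ge h(\lambda)\quad\text{for all signed circuits }\lambda.\tag{3.3}$$

*Proof.* Since $A$ is integral, the vectors $z$ in question are the integer solutions of

$$Ax\le\lfloor b+\beta\rfloor,\qquad -Ax\le\lfloor\alpha-b\rfloor,\qquad x\le\mathbf 1,\qquad -x\le0.\tag{3.4}$$

If there is a solution, adding the relevant inequalities gives (3.2) and (3.3).

Conversely, assume (3.2) and (3.3). The matrix $M$ of (3.4) is totally unimodular. Let $u$ be the right-hand side and $D$ a positive circuit of $M$. By Lemma 2.2 it suffices to show $u(D)\ge0$.

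If $D$ contains both rows $a_i$ and $-a_i$ for some $i$, then by minimality it consists of these two, and $a_i\neq0$. Thus $u(D)\ge0$ by (3.2). If $D$ contains both $e_j$ and $-e_j$ from the last two blocks, it likewise consists of these two, and $u(D)=1$.

Otherwise $D$ consists of the rows $\lambda_ia_i$ and $\nu_je_j$ given by the non-zero entries of some $\lambda\in\{-1,0,1\}^m$ and $\nu\in\{-1,0,1\}^n$. Here $\nu^T=-\lambda^TA$, and therefore $\lambda\ne0$. Let $S$ be the set of zeros of $\nu$.

The rows of $A^S$ in the support of $\lambda$ are dependent. If a proper subset of them were dependent, we could cancel the columns outside $S$ with the rows $\nu_je_j$ and obtain a dependence on a proper subset of $D$. Hence $\lambda$ is a signed circuit. The number of $j$ with $\nu_j=1$ equals $-h(\lambda)$, so

$$u(D)=\sum_{i\in C(\lambda)}\lfloor\lambda_ib_i+t_i^\lambda\rfloor-h(\lambda)\ge0$$

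by (3.3). ∎

When the conditions hold, any extremal point of (3.4) is a valid rounding, so a single linear program finds one.

**3.2 Hard Targets.** The next lemma shows that one unit of loss can be distributed arbitrarily along a circuit.

**LEMMA 3.2.** *Let $\lambda$ be a signed circuit, $C:=C(\lambda)$, and let $\delta\in\mathbb R^C$ satisfy $\sum_{i\in C}\delta_i=1$.*

*(i) There is a $p\in[0,1]^n$ with $\lambda^TAp=h(\lambda)$ and $\lambda_ia_ip\equiv\delta_i$ for all $i\in C$.*

*(ii) For every such $p$ and every $z\in\{0,1\}^n$ there is an $i\in C$ with $\lambda_ia_i(z-p)\ge1-\delta_i$.*

*Proof.* (i) Let $S:=S(\lambda)$. Consider the map $q\mapsto(\lambda_ia_iq)_{i\in C}$ on the vectors $q\in\mathbb R^n$ supported in $S$. It has rank $|C|-1$, and its values have coordinate sum zero. So every vector with coordinate sum zero is a value. Fix $i_0\in C$ and choose $q$ with image $\delta-e_{i_0}$.

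For $j\in S$ set $p_j:=q_j-\lfloor q_j\rfloor$. For $j\notin S$ set $p_j:=1$ if $(\lambda^TA)_j<0$, and $p_j:=0$ otherwise. Then $\lambda^TAp=h(\lambda)$. The congruences hold because $p-q$ is integral.

(ii) The numbers $\lambda_ia_i(z-p)+\delta_i$, $i\in C$, are integers. Their sum is $\lambda^TAz-h(\lambda)+1\ge1$. Hence one of them is at least $1$. ∎

**3.3 All Targets.**

*Proof.* [of Theorem 1.2] Assume (ii) and let $p\in[0,1]^n$, $b:=Ap$. We verify the conditions of Lemma 3.1, using $\lfloor r\rfloor>r-1$.

The left side of (3.2) is an integer greater than $\alpha_i+\beta_i-2\ge-1$, so it is non-negative. For a signed circuit $\lambda$, inequality (1.1) gives

$$\sum_{i\in C(\lambda)}\lfloor\lambda_ib_i+t^\lambda_i\rfloor>\lambda^TAp-\sum_{i\in C(\lambda)}(1-t_i^\lambda)\ge h(\lambda)-1 .$$

Both ends are integers, so (3.3) follows. This proves (i).

Now assume that (ii) fails. Suppose first that $\alpha_i+\beta_i<1$ for a non-zero row $i$. This row has an entry $\pm1$, so $a_ip$ takes every value modulo one as $p$ ranges over the cube. For a suitable $p$ no integer lies between $a_ip-\alpha_i$ and $a_ip+\beta_i$, and (i) fails.

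Otherwise a signed circuit $\lambda$ violates (1.1). With $C:=C(\lambda)$ put

$$\eta:=\frac1{|C|}\Big(\sum_{i\in C}(1-t_i^\lambda)-1\Big)>0,\qquad \delta_i:=1-t_i^\lambda-\eta .$$

The $\delta_i$ add up to one. Lemma 3.2 yields a $p$ such that every $z\in\{0,1\}^n$ has an $i\in C$ with $\lambda_ia_i(z-p)\ge t_i^\lambda+\eta$. Again (i) fails. ∎

*Proof.* [of Theorem 1.1 and Corollary 1.3] We have $\operatorname{lindisc}(WA)\le t$ if and only if Theorem 1.2 (i) holds with $\alpha_i=\beta_i=t/w_i$. By Theorem 1.2 this means $t\ge w_i/2$ for all non-zero rows and $t\sum_{i\in C}1/w_i\ge|C|-1$ for all circuits. This is Corollary 1.3 (ii), and $W=I$ gives Theorem 1.1.

For Corollary 1.3 (i) take $\alpha_i=\beta_i=\max\{\frac12,1-\frac1{c_i}\}$. If $C$ is a circuit and $i\in C$, then $1-\beta_i\le1/c_i\le1/|C|$. So (1.1) holds. ∎

## 4 Covering Radii

**4.1 Totally Unimodular Polyhedra.**

*Proof.* [of Theorem 1.4] The translate by $p$ contains an integer point if and only if $Mx\le u:=\lfloor Mp+\beta\rfloor$ has an integer solution.

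Suppose that $\beta(C)\ge|C|-1$ for all positive circuits $C$. The rows in $C$ sum to zero, so $u(C)>\beta(C)-|C|\ge-1$. Thus $u(C)\ge0$, and Lemma 2.2 provides the solution.

Conversely, let $\beta(C)<|C|-1$ for a positive circuit $C$. Choose $\delta_i<1-\beta_i$ for $i\in C$ with sum one. The rows in $C$ have rank $|C|-1$ and sum zero. As in Lemma 3.2, there is therefore a $p\in\mathbb R^n$ with $(Mp)_i\equiv\delta_i$ for all $i\in C$.

For $z\in\mathbb Z^n$ the numbers $(M(z-p))_i+\delta_i$, $i\in C$, are integers with sum one. Hence $(M(z-p))_i\ge1-\delta_i>\beta_i$ for some $i$, and $z$ is not in the translate. ∎

Let $A$ be totally unimodular and apply the theorem to the matrix with rows $\pm a_i$. Its positive circuits are the pairs $\{a_i,-a_i\}$ with $a_i\ne0$ and the suitably signed minimal dependent sets of rows of $A$. Consequently $t\in T(A)$ if and only if

$$t_i\ge\tfrac12\ \text{ for all non-zero rows},\qquad t(C)\ge|C|-1\ \text{ for all minimal dependent sets $C$ of rows of }A.\tag{4.5}$$

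Let $c_0$ be the largest size of such a set, with $c_0:=1$ if there is none. For $A\neq0$ we obtain

$$\mu(A\mathbb Z^n)=\max\Big\{\frac12,\ 1-\frac1{c_0}\Big\}.\tag{4.6}$$

**4.2 Convexity Forces Unimodularity.** We use the following fact twice. If an $m\times n$ matrix contains the $n\times n$ identity among its rows and all its $n\times n$ minors lie in $\{-1,0,1\}$, then it is totally unimodular. Indeed, every non-zero minor equals an $n\times n$ minor up to sign.

*Proof.* [of Theorem 1.5] Let $B$ consist of $n$ linearly independent rows of $A$.

If all $n\times n$ minors of $A$ lie in $\{-1,0,1\}$, then $\det B=\pm1$ and $U:=AB^{-1}$ is totally unimodular. Since $B$ maps $\mathbb Z^n$ onto itself, $T(A)=T(U)$. This set is convex by (4.5).

Now let $T(A)$ be convex. We must show $\det B=\pm1$. A bound on $B(z-p)$ implies a bound on $A(z-p)$. Hence $T(B)$ is a coordinate projection of $T(A)$, and so it is convex. Every $t\in T(B)$ satisfies $t_i\ge\frac12$ for all $i$, because $B\mathbb Z^n\subseteq\mathbb Z^n$. We need two observations.

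(a) *If $t\in T(B)$, then $\frac12\lfloor2t\rfloor\in T(B)$.* Let $k:=\lfloor2t\rfloor$ and $y\in\mathbb R^n$. The interval $[y_i-\frac{k_i}2,y_i+\frac{k_i}2]$ contains $k_i$ consecutive integers. Let $y_i'$ be their mean. Since $t_i<\frac{k_i+1}2$, no other integer is within $t_i$ of $y'_i$. As $B$ is non-singular and $t\in T(B)$, some point of $B\mathbb Z^n$ is within $t$ of $y'$. This point is within $\frac12k$ of $y$.

(b) *For each $i$ there is a $t'\in T(B)$ with $t_i'=\frac12$.* The $i$-th row of $B$ is primitive, so some $v\in B\mathbb Z^n$ has $v_i=1$. Given $y$, choose a lattice point whose distance from $y$ is bounded independently of $y$. Adding a bounded multiple of $v$ brings its $i$-th coordinate within $\frac12$ of $y_i$.

By (a) we can choose $t\in T(B)$ with $2t$ integral and minimal coordinate sum. Suppose $t_i>\frac12$ for some $i$. Take $t'$ as in (b) and increase its other coordinates so that $t'_j\ge t_j$ for $j\ne i$. By convexity, $t'':=(1-\varepsilon)t+\varepsilon t'\in T(B)$. For small $\varepsilon>0$ we have $\frac12\lfloor2t''\rfloor=t-\frac12e_i$. By (a) this contradicts the choice of $t$.

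Thus $\frac12\mathbf 1\in T(B)$. Every integer vector is then within $\frac12$ of $B\mathbb Z^n$, which forces $B\mathbb Z^n=\mathbb Z^n$. ∎

**4.3 Integer Lattices.** The next lemma reduces covering radii below one to the totally unimodular case. Its second half is Tutte's description of regular chain groups [Tut56].

**LEMMA 4.1.** *Let $L\subseteq\mathbb Z^m$ have rank $n\ge1$ and $\mu(L)<1$. Let $R$ be a set of $n$ coordinates onto which $\operatorname{span}L$ projects bijectively. Let $U_R$ be the $m\times n$ matrix with columns in $\operatorname{span}L$ whose rows in $R$ form the identity. Then $U_R$ is totally unimodular and $L=U_R\mathbb Z^n$.*

*Proof.* Let $u$ be a column of $U_R$. The vectors of $\operatorname{span}L$ that vanish wherever $u$ does form the line $\mathbb Ru$. This line is rational, so $L\cap\mathbb Ru=\mathbb Zg$ for some $g\ne0$.

Choose $v\in L$ with $\|\frac12g-v\|_\infty<1$ and put $d:=g-2v$. Then $d\in\{-1,0,1\}^m$, and $d_i$ has the parity of $g_i$. Hence $d$ vanishes wherever $g$ does, so $d\in\mathbb Zg$. Moreover $d\ne0$, since $\frac12g\notin L$. It follows that $g\in\{-1,0,1\}^m$. As $u$ has an entry $1$, we get $u=\pm g\in L$.

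Every vector of $L$ is the combination of the columns of $U_R$ whose coefficients are its own integer coordinates in $R$. Thus $L=U_R\mathbb Z^n$.

The same holds for every other such set $R'$. The rows $R'$ of $U_R$ form the transition matrix between the bases $U_{R'}$ and $U_R$ of $L$, so they have determinant $\pm1$. Hence all $n\times n$ minors of $U_R$ lie in $\{-1,0,1\}$, and $U_R$ is totally unimodular. ∎

*Proof.* [of Theorem 1.6] The first claim follows from Lemma 4.1 and (4.6). For the second, the lattice $\{v\in\mathbb Z^k\mid\sum_iv_i=0\}$ is generated by the totally unimodular matrix with rows $e_1,\dots,e_{k-1}$ and $-\mathbf 1$. Here $c_0=k$. ∎

## 5 Complexity

A circuit $C$ is always witnessed by a set $S$ of exactly $|C|-1$ columns, since it suffices to keep a maximal independent set of columns. The following lemma shows that large circuits can be detected in small submatrices.

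**LEMMA 5.1.** *Let $k\ge1$ be an integer. If $c(A)>k$, then $A$ has a circuit $C$ with $k<|C|\le2k$.*

*Proof.* Let $C$ be a smallest circuit with $|C|>k$, and suppose $|C|>2k$. Take a witnessing set of $|C|-1$ columns and delete one of them. On the remaining columns the rows in $C$ have rank $|C|-2$, so their dependencies form a two-dimensional space.

The dependencies of any set of vectors are spanned by those of its minimal dependent subsets. Hence this space is spanned by two dependencies whose supports $C_1,C_2$ are circuits, each of size at most $|C|-1$. The space also contains the original dependence, which has support $C$. Thus $C_1\cup C_2=C$, and one of $C_1,C_2$ has more than $k$ elements. This contradicts the choice of $C$. ∎

*Proof.* [of Theorem 1.7] (i) We may assume $A\ne0$ and $t\ge\frac12$, as the other cases are trivial. By Theorem 1.1, $\operatorname{lindisc}(A)>t$ is certified by a circuit $C$ with $1-\frac1{|C|}>t$ together with its column set. So the problem is in coNP.

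For hardness let $G$ be a connected graph on $n+1\ge3$ vertices. Form the matrix with rows $e_u-e_v$ for the edges $uv$ of $G$, and delete one column to get $A$. This matrix is totally unimodular. The deletion does not change the dependencies among the rows, since each row had sum zero.

A circuit of size $n+1$ must use all $n$ columns, so it is the edge set of a Hamiltonian cycle. Conversely, every Hamiltonian cycle is such a circuit. Hence $\operatorname{lindisc}(A)\le1-\frac1n$ if and only if $G$ has no Hamiltonian cycle. Hamiltonicity is NP-complete [Kar72].

(ii) Again we may assume $A\neq0$ and $t\ge\frac12$. Put $k:=\lfloor\frac1{1-t}\rfloor$. Then $\operatorname{lindisc}(A)\le t$ if and only if $c(A)\le k$. By Lemma 5.1 it suffices to inspect the polynomially many submatrices with at most $2k$ rows and at most $2k-1$ columns.

Now let $L=B\mathbb Z^n$, where $B\in\mathbb Z^{m\times n}$ has rank $n\geq1$. Choose a non-singular $n\times n$ submatrix $B_R$ and compute $U:=BB_R^{-1}$. Test whether $\det B_R=\pm1$ and whether $U$ is totally unimodular. The second test takes polynomial time by Seymour's decomposition theorem ([Sey80], see [Sch86, Chapter 20]).

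If either test fails, then $\mu(L)\ge1$ by Lemma 4.1. Otherwise $L=U\mathbb Z^n$, and $\mu(L)<1$ by (4.6). Since $U$ contains the identity, every $z\in\mathbb Z^n$ with $\|U(z-p)\|_\infty<1$ for some $p\in[0,1]^n$ is a $0,1$ vector. Hence $\mu(L)=\operatorname{lindisc}(U)$, and the first algorithm applies. ∎

The proof of (i) also shows that the extremal matrices characterized in [Doe01] are NP-hard to recognize.

## 6 A Characterization of the Worst Targets

We conclude by showing that, when $c(A)\ge3$, Lemma 3.2 describes all worst-case inputs.

**THEOREM 6.1.** *Let $A$ be totally unimodular with $c:=c(A)\ge3$, and let $p\in[0,1]^n$. Then $\operatorname{lindisc}(A,p)=1-\frac1c$ if and only if there is a signed circuit $\lambda$ with $|C(\lambda)|=c$ such that $\lambda^TAp=h(\lambda)$ and $\lambda_ia_ip\equiv\frac1c$ for all $i\in C(\lambda)$.*

*Proof.* Sufficiency follows from Lemma 3.2 (ii) with $\delta_i=\frac1c$ and Theorem 1.1.

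For necessity put $b:=Ap$ and $t^*:=1-\frac1c>\frac12$. Choose $t\in[\frac12,t^*)$ so close to $t^*$ that $\lfloor\pm b_i+t\rfloor=\lceil\pm b_i+t^*\rceil-1$ for all $i$ and both signs.

No rounding of $p$ has error at most $t$. Apply Lemma 3.1 with $\alpha=\beta=t\mathbf 1$. Condition (3.2) holds because $t\ge\frac12$, so (3.3) fails for some signed circuit $\lambda$. With $C:=C(\lambda)$ we get

$$h(\lambda)-1\ \ge\ \sum_{i\in C}\big(\lceil\lambda_ib_i+t^*\rceil-1\big)\ \ge\ \lambda^TAp-\frac{|C|}c\ \ge\ h(\lambda)-1 .$$

Equality holds throughout. In the last step this means $|C|=c$ and $\lambda^TAp=h(\lambda)$. In the middle step it means that each $\lambda_ib_i+t^*$ is an integer, that is, $\lambda_ib_i\equiv\frac1c$. ∎

## References

[BH05] T. Bohman and R. Holzman. Linear versus hereditary discrepancy. *Combinatorica*, 25:39–47, 2005.

[BL26] H. Bennett and P. Ly. Hardness of the binary covering radius problem in large $\ell_p$ norms. arXiv:2603.03219, 2026.

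[Doe00] B. Doerr. Linear and hereditary discrepancy. *Combin. Probab. Comput.*, 9:349–354, 2000.

[Doe01] B. Doerr. Lattice approximation and linear discrepancy of totally unimodular matrices. In *Proc. 12th ACM-SIAM Symposium on Discrete Algorithms*, 2001.

[Doe04] B. Doerr. Linear discrepancy of totally unimodular matrices. *Combinatorica*, 24:117–125, 2004.

[GH62] A. Ghouila-Houri. Caractérisation des matrices totalement unimodulaires. *C. R. Acad. Sci. Paris*, 254:1192–1194, 1962.

[HK56] A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pages 223–246, 1956.

[Hof60] A. J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proc. Sympos. Appl. Math.*, 10:113–127, 1960.

[HR12] I. Haviv and O. Regev. Hardness of the covering radius problem on lattices. *Chicago J. Theoret. Comput. Sci.*, 2012.

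[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[Knu95] D. E. Knuth. Two-way rounding. *SIAM J. Discrete Math.*, 8:281–290, 1995.

[LN20] L. Li and A. Nikolov. On the computational complexity of linear discrepancy. arXiv:2008.00044, 2020.

[LSV86] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *Europ. J. Combin.*, 7:151–160, 1986.

[Man21] P. Manurangsi. Linear discrepancy is $\Pi_2$-hard to approximate. arXiv:2107.01235, 2021.

[PY00] H. Peng and C. H. Yan. On the discrepancy of strongly unimodular matrices. *Discrete Math.*, 219:223–233, 2000.

[Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[Sey80] P. D. Seymour. Decomposition of regular matroids. *J. Combin. Theory Ser. B*, 28:305–359, 1980.

[Spe87] J. Spencer. *Ten Lectures on the Probabilistic Method*. SIAM, 1987.

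[Tut56] W. T. Tutte. A class of Abelian groups. *Canad. J. Math.*, 8:13–28, 1956.
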